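# Demand Response With One Meter: Substation Power Identifies a Generic Radial Feeder of Price-Responsive Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a utility can learn when it sets nodal prices and reads only the active power at the substation. Under a linearized power flow, nodal demands cannot be identified from this reading, and neither can the optimal prices. We show that the exact AC equations remove this obstruction. Consider a single-phase radial feeder with at least two load buses, in which every bus has a constant-power, fixed-power-factor demand that is a continuous, nonconstant function of its own price. Under an explicit generic condition, the substation power on a box of prices determines the topology, all line impedances, all power factors, and all demand curves, including their baselines. Under a loading bound, the result extends to random demands from a location family with, for instance, independent noise, and the noise law is determined as well. If the substation voltage can also be varied, independent demands with general price-dependent laws are identified on meshed networks, provided each bus has three linearly independent laws. For Lipschitz location families, we obtain a single-meter pricing policy that approaches the global optimum of the voltage-constrained AC problem under a strict feasibility condition. The results establish uniqueness and consistency; they do not give rates.

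## I. Introduction

Price-based demand response (DR) lets a utility relieve a feeder without controlling any appliance. Good prices depend on how much each group of customers consumes, how it reacts to price, and where it sits in the network. In real time, the utility often measures only the power entering the feeder.

Cavraro, Bernstein, and Dall'Anese [1] model the customers by price-dependent random variables and close a primal-dual loop around this measurement. They name two obstacles to optimal pricing: the sensitivities are unknown, and the nodal loads are unobserved. Their error bound has a floor that grows with the sensitivity error, and their price update takes the pre-event nodal demands as an input. Related feedback schemes measure the constrained voltages [2] or seek performatively stable points [3]. Linear sensitivities can be regressed from aggregate consumption [4], but a sum does not reveal how the baseline is split among the buses.

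The literature on learning feeders places its meters inside the network. Topology can be recovered by injecting known perturbations at all leaves and measuring voltages at least there [5], or from voltage and power samples at all leaves [6]. On a known network, unmetered loads are locally identifiable from suitably placed metered inverters [7]. Recent work counts the voltage and current snapshots needed to determine the admittance matrix [8]. See [9] for a survey.

This paper shows that, for the purpose of identifiability, these internal meters can all be removed when every bus responds to price. The network is unknown, the power that a price moves is unknown, and the only output is one real number. Still, the line losses determine the whole model. To our knowledge, this is the first uniqueness theorem for a feeder with a single meter and uncalibrated inputs.

The idea that nonlinearity can help an inverse problem is taken from partial differential equations [10], where even measurements at one point may suffice [11]. There, the inputs are known and one expands around the zero solution. Here each input passes through an unknown function, and the zero-load point is in general neither reachable nor known. We locate it by studying the complex solutions of the power flow equations, a viewpoint that goes back to [12]. The key fact is that zero is the only value of a nodal demand at which the solution variety splits into several components.

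Section II gives the model and Section III the pricing problem. Section IV states the identifiability theorems, and Section V derives a feedback algorithm from them. Section VI gives examples where identifiability fails, and Section VII concludes. All proofs are in the Appendix.

*Notation:* Vectors and matrices are boldface, $\mathbf 1$ is the all-ones vector, and $\mathbf e_n$ is the $n$th unit vector. A bar denotes complex conjugation. For a rational function $f$, the function $f^*$ is obtained by conjugating its coefficients, so $f^*=\bar f$ at real arguments.

## II. Feeder and Customer Models

A *feeder* is a tree on the buses $\{0,1,\dots,N\}$ with the following data. The root $0$ is the substation and has exactly one child, called the *head bus*. Bus $n\ge1$ has parent $a(n)$ and set of children $\mathcal C_n$. The line feeding it has a series impedance $z_n$ with positive real and imaginary parts, and there are no shunts. The bus draws the complex power $b_nd_n$ regardless of its voltage. Here $d_n\in\mathbb R$ is the net active demand and $b_n=1+i\gamma_n$, with $\gamma_n\in[0,1]$ fixed.

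Let $Z_{mn}$ be the impedance of the common part of the paths from $0$ to $m$ and to $n$. Let $v_n$ be the squared voltage magnitude, $\ell_n$ the squared current magnitude in line $n$, and $S_n$ the power that this line delivers. The AC equations are [13]

$$S_n=b_nd_n+\sum_{j\in\mathcal C_n}(S_j+z_j\ell_j),\tag{1a}$$

$$v_{a(n)}=v_n+\bar z_nS_n+z_nS_n^*+|z_n|^2\ell_n,\tag{1b}$$

$$v_n\ell_n=S_nS_n^*.\tag{1c}$$

Unless stated otherwise, $v_0=1$. The meter reads

$$p_0=\mathbf 1^\top\mathbf d+\sum_n\operatorname{Re}(z_n)\,\ell_n.\tag{2}$$

**Assumption 1 (Nonresonance).**

(i) The numbers $Z_{nn}\bar b_n$ and $z_n\bar b_n$ are nonreal for every $n$. So is $z_n\bar b_{a(n)}$ for every $n$ other than the head bus.

(ii) The head bus $k$ has a child $j$ such that

$$2\operatorname{Im}(z_k\bar b_k)\operatorname{Im}(z_j\bar b_j)+|z_k|^2(1+\gamma_k\gamma_j)\ne0.\qquad\square$$

**Remark 1.** On every tree with $N\ge2$, Assumption 1 holds for almost all parameters. It holds whenever all reactance-to-resistance ratios lie above all the $\gamma_n$, or all lie below them. In particular, it holds at unity power factor. □

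The utility posts a price adjustment $x_n$ in a compact interval $\mathcal X_n$ at each bus, and we write $\mathcal X=\prod_n\mathcal X_n$. Random demands are treated under the following assumptions.

**Assumption 2 (Loading).** Every realization of $d_n$ lies in a given closed interval $\mathcal I_n\ni0$ of length $\delta_n>0$, and

$$\max_n\sum_m|Z_{nm}|\,|b_m|\,\delta_m\le0.16.$$

The network operates at the high-voltage solution constructed in Lemma 5. □

The left-hand side is a first-order bound on the relative voltage deviation. We write $p_0=P(\mathbf d)$ on the high-voltage solution.

**Assumption 3 (Location family).** The demands are $d_n=\mu_n(x_n)+\varrho_n$, with each $\mu_n$ continuous. The vector $\boldsymbol\varrho$ has zero mean, its law does not depend on the prices, and its support has a componentwise largest point. □

The last condition holds if the entries of $\boldsymbol\varrho$ are bounded and independent. The location model of [1, Remark 1] corresponds to affine $\mu_n$.

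## III. A Demand Response Problem Without Nodal Metering

Let $\pi_0$ be the utility's energy cost, $\pi$ the retail rate, and $\kappa\ge0$ a penalty weight. We take the problem of [1], keep the exact power flow, and add voltage limits:

$$\begin{aligned}\min_{\mathbf x\in\mathcal X}\quad&J(\mathbf x):=\mathbb E\Big[\pi_0p_0-\sum_n(\pi+x_n)d_n\Big]+\frac\kappa2\|\mathbf x\|^2\\ \text{s.t.}\quad&\mathbb E[p_0]\le p_{\rm ref},\qquad\mathbb E[v_n]\ge v_{\min}\quad(n=1,\dots,N).\end{aligned}\tag{3}$$

The utility knows $N$ and can address each bus. It does not know the tree, the impedances, the power factors, the curves $\mu_n$, or the noise law. Since it observes only $p_0$, it measures neither the cost nor the voltage constraints. Methods based on evaluations of the cost and constraints therefore do not apply, and the first question is whether the readings determine (3) at all.

## IV. Identifiability From the Substation Meter

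### A. Deterministic response

The main result compares two models on the same labeled buses. Their trees may differ.

**Theorem 1 (One meter determines the model).** Let $\mathcal F$ be a feeder satisfying Assumption 1, with continuous nonconstant demand curves $\mu_n:\mathcal X_n\to\mathbb R$. Let $\tilde{\mathcal F}$ be any feeder, with any continuous demand curves $\tilde\mu_n$. Suppose that, for every $\mathbf x\in\mathcal X$, some solution of (1) for $\mathcal F$ with $d_n=\mu_n(x_n)$ and some solution for $\tilde{\mathcal F}$ with $d_n=\tilde\mu_n(x_n)$ have the same $p_0$. Then the two trees coincide, and

$$z_n=\tilde z_n,\qquad\gamma_n=\tilde\gamma_n,\qquad\mu_n=\tilde\mu_n\qquad(n=1,\dots,N).\qquad\square$$

The uniqueness is global, and the competing feeder need not be generic. The price box may be arbitrarily small and the loading arbitrarily heavy. The curves need not be smooth or monotone.

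### B. Stochastic response

**Theorem 2 (Location families).** Let two models, each consisting of a feeder, curves $\mu_n$, and a law of $\boldsymbol\varrho$, satisfy Assumptions 2 and 3. Let the first satisfy Assumption 1 and have all $\mu_n$ nonconstant. If $p_0$ has the same law in both models for every $\mathbf x\in\mathcal X$, then the feeders, the curves, and the joint laws of $\boldsymbol\varrho$ coincide. □

Hence the law of one scalar, as a function of the prices, determines the joint law of all demands and voltages.

### C. General distribution maps

The location structure can be dropped if the substation voltage varies and is known. In this subsection, a *network* is any connected graph of series impedances with positive resistances. It may have loops and unloaded buses. The matrix $\mathbf Z$ in Assumption 2 is then its bus impedance matrix, restricted to the $N$ load buses.

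**Theorem 3 (Variable substation voltage).** Let two networks satisfying Assumption 2 have independent demands, with laws $\mathcal D_n(x_n)$ and $\tilde{\mathcal D}_n(x_n)$ respectively. For each $n$, suppose that three of the laws $\mathcal D_n(x_n)$ are linearly independent as measures. Suppose that $p_0$ has the same law in both models for all $\mathbf x\in\mathcal X$ and all $v_0$ in an open interval around $1$.

(i) Then $\mathcal D_n(x_n)=\tilde{\mathcal D}_n(x_n)$ for all $n$ and $x_n$.

(ii) Suppose also that each bus has five linearly independent laws, that both networks are feeders, and that the first satisfies Assumption 1. Then the feeders coincide. □

Laws whose supports have distinct maxima are linearly independent. The theorem also allows price-dependent variances and shapes.

## V. Online Feedback Pricing Algorithm

### A. Algorithm

Let $\mathcal M$ be the set of feeder models that satisfy Assumptions 2 and 3, have independent noise entries, have impedances in a given compact subset of the open first quadrant, and have curves with a given Lipschitz constant. Fix a dense sequence $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ in $\mathcal X$. For $M\in\mathcal M$, let $\nu_i^M$ be the law of $p_0$ at the price $\boldsymbol\xi_i$. Let $W_1$ denote the Wasserstein distance.

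**Algorithm 1 (Single-meter pricing).** For $t=1,2,\dots$:

- **[S1]** If $t$ is a perfect square, post the next price in the list $\boldsymbol\xi_1;\ \boldsymbol\xi_1,\boldsymbol\xi_2;\ \boldsymbol\xi_1,\boldsymbol\xi_2,\boldsymbol\xi_3;\dots$, record $p_0$, and skip the remaining steps.
- **[S2]** Let $\hat\nu_i$ be the empirical law recorded at $\boldsymbol\xi_i$, or the point mass at $0$ if there is no record yet. Choose $\hat M_t\in\mathcal M$ minimizing $\sum_i2^{-i}W_1(\hat\nu_i,\nu_i^M)$.
- **[S3]** Post a solution $\mathbf x(t)$ of (3) for $\hat M_t$, or any price if that problem is infeasible.

### B. Discussion

Algorithm 1 uses prior bounds and the substation meter. It needs no sensitivity estimates, pre-event demands, or network model. Its role is to show that the optimum can be reached with this information. Steps [S2] and [S3] are nonconvex, and no computational guarantee is claimed. The identifying signal lies in the losses, which are small, so the required number of samples may be large.

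### C. Convergence

**Proposition 1 (No error floor).** Let the true model lie in $\mathcal M$, satisfy Assumption 1, and have all $\mu_n$ nonconstant. Let the noise be independent over time. Suppose that the optimal value $J^\star$ of (3) is finite and equals the infimum of $J$ over the strictly feasible prices. Then, almost surely, $\hat M_t$ converges to the true model, and the distance from the prices posted in [S3] to the set of global solutions of (3) tends to zero. Moreover, $T^{-1}\sum_{t\le T}J(\mathbf x(t))\to J^\star$. □

Here models converge when the trees eventually agree, the parameters converge, the curves converge uniformly, and the noise laws converge weakly.

## VI. Examples

### A. Linearized power flow

Take $N=2$, $p_0=d_1+d_2$, and $\mu_n(x_n)=d_n^{\rm pre}-\beta x_n$ with $\beta>0$. Drop the voltage limits. When the price limits are inactive, the optimality conditions give

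$$x_1^\star-x_2^\star=\frac{d_1^{\rm pre}-d_2^{\rm pre}}{2\beta+\kappa}.$$

Moving baseline demand from one bus to the other changes the optimum and leaves every reading unchanged. No policy based only on $p_0$ can converge to the optimum in both cases.

### B. A single load bus

If $N=1$, a small change of impedance can be offset by replacing $\mu_1$ with $\tilde P^{-1}\circ P\circ\mu_1$. Two load buses are therefore necessary in Theorem 1.

### C. A resonant feeder

Let $b_n=b=1+i\gamma$ and $z_n=r_nb/|b|^2$, with $r_n>0$ and $\gamma\in(0,1]$. Substituting $S_n=bP_n$ and $\ell_n=|b|^2P_n^2/v_n$ removes $\gamma$ from (1) and (2). The power factors and impedances are then not identifiable, so Assumption 1 cannot simply be dropped.

## VII. Conclusion

On a nonresonant radial feeder in which every bus responds to price, the substation's active power determines the network and the customers. For the random demands of Proposition 1, this suffices to reach the optimal prices and to meet the expected-voltage limits asymptotically at buses that are never measured. Stability estimates remain open. So do extensions of Theorem 1 to nonresponsive buses, voltage-dependent loads, varying power factors, and multiphase feeders.

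## Appendix

### A. The power flow polynomial

By (1a) and (1b), the quantities $S_n$, $S_n^*$, and $v_n$ are linear forms in $(v_0,\mathbf d,\boldsymbol\ell)$. We let these variables be complex. Then (1c) is a system of $N$ homogeneous quadrics. Let $\mathcal V\subset\mathbb C^{2N}$ be its solution set for $v_0=1$, and let $\mathcal V^\circ$ be the part where all $v_n\ne0$.

Put $F_n=S_n+z_n\ell_n$. Equation (1b) gives the identity

$$v_{a(n)}\ell_n-F_nF_n^*=v_n\ell_n-S_nS_n^*.\tag{4}$$

Take $\mathbf d=t\mathbf e_n$, with $\ell_j=\lambda$ on the path to $n$ and $\ell_j=0$ elsewhere. By (4), this is a point of $\mathcal V$ exactly when

$$\lambda=(b_nt+Z_{nn}\lambda)(\bar b_nt+\bar Z_{nn}\lambda).\tag{5}$$

Next, we parametrize $\mathcal V^\circ$ by the load conductances. For $\mathbf g\in\mathbb C^N$, define recursively

$$y_n=\bar b_ng_n+\sum_{j\in\mathcal C_n}\frac{y_j}{1+z_jy_j},\qquad D_n=(1+z_ny_n)D_{a(n)},\qquad D_0=1.$$

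Let $U\ni\mathbf 0$ be the Zariski open set on which all $1+z_ny_n$ and $1+\bar z_ny_n^*$ are defined and nonzero. Set

$$v_n=\frac1{D_nD_n^*},\qquad d_n=g_nv_n,\qquad\ell_n=y_ny_n^*v_n.\tag{6}$$

Induction from the leaves gives $S_n^*=y_nv_n$ and $S_n=y_n^*v_n$, and (1) follows. Conversely, on $\mathcal V^\circ$ the quantities $g_n=d_n/v_n$, $y_n=S_n^*/v_n$, and $y_n^*=S_n/v_n$ satisfy these recursions. Thus (6) is an isomorphism $U\cong\mathcal V^\circ$.

**Lemma 1.** The following hold for every feeder.

(i) All complex solutions satisfy $\|\boldsymbol\ell\|\le C(|v_0|+\|\mathbf d\|)$ for a constant $C$. The projection of $\mathcal V$ to $\mathbf d$ is a finite surjective map.

(ii) The projection of $\mathcal V\setminus\mathcal V^\circ$ lies in a proper algebraic cone, and $\mathcal V$ is irreducible.

(iii) There is an irreducible polynomial $\chi(T,\mathbf d)$, monic of degree $2^N$ in $T$, whose roots for each $\mathbf d$ are the values of $p_0$ on $\mathcal V$ over $\mathbf d$.

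(iv) The root $T=0$ of $\chi(T,\mathbf 0)$ is simple and comes only from $\boldsymbol\ell=\mathbf 0$.

*Proof.* Consider a solution with $\mathbf d=\mathbf 0$ and arbitrary $v_0$. We claim that $v_n$ and $\ell_n$ are nonnegative real multiples of $v_{a(n)}$, and that $F_n=u_nv_{a(n)}$ and $F_n^*=\bar u_nv_{a(n)}$ for some $u_n$ with $\operatorname{Re}u_n\ge0$.

Assume this for the children of $n$, and let $u=\sum_{j\in\mathcal C_n}u_j$. Then $S_n=uv_n$ and $S_n^*=\bar uv_n$. If $v_n=0$, then $v_{a(n)}=|z_n|^2\ell_n$, and we take $u_n=z_n/|z_n|^2$. Otherwise $\ell_n=|u|^2v_n$ and $v_{a(n)}=|1+\bar z_nu|^2v_n$. The last factor is nonzero because $\operatorname{Re}(1/\bar z_n+u)>0$, and we take $u_n=(u+z_n|u|^2)/|1+\bar z_nu|^2$. This proves the claim.

(i) By the claim, $v_0=0$ and $\mathbf d=\mathbf 0$ force $\boldsymbol\ell=\mathbf 0$. Homogeneity and compactness give the bound. It also follows that the quadrics define a complete intersection with homogeneous system of parameters $(v_0,\mathbf d)$. Its coordinate ring is therefore free over $\mathbb C[v_0,\mathbf d]$ [15, Ch. 18], of rank $2^N$ by Bézout's theorem. Setting $v_0=1$ proves (i).

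(ii) If $v_n=0$, then $S_n=0$ or $S_n^*=0$. Hence $d_n$ equals $-\sum_{j\in\mathcal C_n}F_j/b_n$ or $-\sum_{j\in\mathcal C_n}F_j^*/\bar b_n$. Each subtree below $n$ is a feeder with source voltage zero. Its equations are homogeneous and, by (i), have finitely many solutions for given demands. The vectors $\mathbf d$ allowed by these conditions thus form a constructible cone of dimension at most $N-1$.

Every component of $\mathcal V$ has dimension at least $N$, so by (i) it projects onto $\mathbb C^N$. It therefore meets the irreducible open set $\mathcal V^\circ$, and $\mathcal V$ is irreducible.

(iii), (iv) Let $\chi$ be the characteristic polynomial of multiplication by $p_0$ on the free module above, with $v_0=1$. Its roots are the values of $p_0$, counted with the multiplicities of the solutions [16, Ch. 4]. At $\mathbf d=\mathbf 0$ the claim gives $\boldsymbol\ell\ge\mathbf 0$, so $p_0=0$ only for $\boldsymbol\ell=\mathbf 0$. There the Jacobian of (1c) in $\boldsymbol\ell$ is the identity, which proves (iv).

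The zero set of $\chi$ is an image of $\mathcal V$, so $\chi$ is a power of an irreducible polynomial. By (iv), the exponent is one. ∎

Near the origin, $P(\mathbf d)$ is the root of $\chi$ through the simple root in (iv). Expanding (1) gives

$$P(\mathbf d)=\mathbf 1^\top\mathbf d+\mathbf d^\top\mathbf Q\mathbf d+O(\|\mathbf d\|^3),\qquad Q_{mn}=(1+\gamma_m\gamma_n)\operatorname{Re}Z_{mn}.\tag{7}$$

**Lemma 2.** Let Assumption 1 hold.

(i) No other feeder has the same Taylor polynomial of $P$ of order four at $\mathbf 0$.

(ii) For each $n$ and all large $|t|$, the polynomial $\chi(T,t\mathbf e_n)$ has a root with $|T|\ge\epsilon|t|$, where $\epsilon>0$ is a constant.

*Proof.* Write $Z=Z_{nn}$ and $\Lambda=p_0-t=\lambda\operatorname{Re}Z$. Equation (5) becomes

$$\Lambda=k_1t^2+2k_2t\Lambda+k_3\Lambda^2,$$

where $k_1=|b_n|^2\operatorname{Re}Z$, $k_2=\operatorname{Re}(Z\bar b_n)$, and $k_3=|Z|^2/\operatorname{Re}Z$. Its small root is

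$$\Lambda=k_1t^2+2k_1k_2t^3+(4k_1k_2^2+k_1^2k_3)t^4+\cdots.$$

So the Taylor polynomial determines $k_1$, $k_2$, and $k_3$.

The number $\theta=\operatorname{Im}(Z\bar b_n)\ne0$ satisfies $\theta^2=k_1k_3-k_2^2$ and $\theta\gamma_n=k_2-k_1$. These relations determine $(Z,b_n)$ up to simultaneous conjugation, and $\operatorname{Im}Z>0$ fixes the choice. Then (7) gives every $\operatorname{Re}Z_{mn}$. Bus $m$ lies on the path to $n$ exactly when $\operatorname{Re}Z_{mn}=\operatorname{Re}Z_{mm}$. This gives the tree, and differences of path impedances give the $z_n$.

For (ii), as $|t|\to\infty$ the ratios $\Lambda/t$ approach the roots of $k_3\omega^2+2k_2\omega+k_1$. These roots are nonreal, so $|p_0/t|=|1+\Lambda/t|$ stays away from zero. ∎

### B. Locating zero demand

**Lemma 3.** Fix $n$, and let $\mathcal V_c=\mathcal V\cap\{d_n=c\}$ for $c\in\mathbb C$.

(i) For every feeder, the zero set of $\chi|_{d_n=0}$ is reducible.

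(ii) Let Assumption 1 hold and let $c\ne0$. Then $\mathcal V_c$ is irreducible, it meets $\mathcal V^\circ$, and $d_n-c$ vanishes to order one along it. In particular, the zero set of $\chi|_{d_n=c}$ is irreducible.

*Proof of (i).* Set $d_n=0$. Replace the equations (1c) at $n$ and at its children by

$$v_n=0,\qquad F_j=0\quad(j\in\mathcal C_n).$$

These give $S_n=0$, so by (4) they imply the replaced equations. The new system has $N$ equations in $2N-1$ unknowns. It has a solution, namely (5) with $t=0$ and $\lambda=|Z_{nn}|^{-2}$.

Hence $\mathcal V_0$ has a component of dimension $N-1$ on which $v_n=0$. By finiteness, its image under $(p_0,\mathbf d)$ is a component of the zero set of $\chi|_{d_n=0}$. That zero set contains the origin. By Lemma 1(iv), this component does not, because $v_n=1$ at $(\mathbf d,\boldsymbol\ell)=\mathbf 0$.

*Proof of (ii).* Each component of $\mathcal V_c$ projects onto the hyperplane $d_n=c$. No proper algebraic cone contains this hyperplane, so each component meets $\mathcal V^\circ$ by Lemma 1(ii). By (6), it suffices to study the zero set in $U$ of

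$$H=cD_nD_n^*-g_n.$$

If $n$ is the head bus, put $k=n$ and let $j$ be the child in Assumption 1(ii). Otherwise put $k=a(n)$ and $j=n$.

Induction along the path gives $D_k=A+By_k$. Here $A$ and $B$ are regular on $U$ and do not involve the conductances in the subtree rooted at $k$. At $\mathbf g=\mathbf 0$ they equal $1$ and $Z_{kk}$. Thus $H$ is a quadratic in $g_k$ over the field of the other conductances.

First, no component of $\{H=0\}$ is ruled by lines parallel to the $g_k$ axis. For the head bus, the leading coefficient of $H$ is $c|z_nb_n|^2\ne0$. For another bus, $D_nD_n^*$ would be a nonzero constant along these lines, which forces $B=B^*=0$. The component would then be a component of $\{B=0\}$, and so it would also be ruled in the direction $g_n$. Along that direction,

$$H=cAA^*(1+z_ny_n)(1+\bar z_ny_n^*)-g_n$$

has degree two, since $AA^*=D_kD_k^*\ne0$. This is a contradiction.

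The components therefore correspond to the irreducible factors of the quadratic. All claims follow once we show that its discriminant $\Delta$ is not a square. A rational square root of $\Delta$ would be regular at $\mathbf g=\mathbf 0$, because $\Delta$ is. So it suffices to exclude a square after setting all conductances other than $g_k$ and $\eta:=g_j$ to zero. Put

$$u=Z_{kk}\bar b_k,\qquad w=z_j\bar b_j\notin\mathbb R,\qquad s=Z_{jj}/z_j.$$

We have $|s|>1$, because all impedances lie in the first quadrant. After the restriction,

$$D_k=G+ug_k,\qquad D_j=(1+w\eta)D_k,\qquad G=\frac{1+sw\eta}{1+w\eta}.$$

*Case 1: $n=j$.* Here

$$\Delta=c^2q^2+4c|u|^2\eta(1+w\eta)(1+\bar w\eta),$$

$$q=\bar u(1+sw\eta)(1+\bar w\eta)-u(1+\bar s\bar w\eta)(1+w\eta).$$

Suppose $\Delta=h^2$. Then $h-cq$ and $h+cq$ are polynomials of degree at most two whose product is the cubic term of $\Delta$. Hence $q$ is a linear combination of one of the three linear factors of that cubic and the product of the other two. There are three possibilities.

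- $q=\lambda_1\eta+\lambda_2(1+w\eta)(1+\bar w\eta)$. The constant and quadratic coefficients give $\bar u-u=\bar us-u\bar s$. Then $\bar u(s-1)=|Z_{kk}|^2b_k/z_j$ is real, contrary to Assumption 1(i).
- $q=\lambda_1(1+w\eta)+\lambda_2\eta(1+\bar w\eta)$. Evaluation at $\eta=0$ and at $\eta=-1/\bar w$ gives $\bar u-u=\lambda_1=u(\bar s-1)$. Then $|s|=1$, which is false.
- $q=\lambda_1(1+\bar w\eta)+\lambda_2\eta(1+w\eta)$. Since $q^*=-q$, this reduces to the previous possibility.

*Case 2: $n=k$ is the head bus.* With $\alpha=c\bar uG$ and $\alpha'=cuG^*$,

$$\Delta=(\alpha-\alpha'-1)^2-4\alpha'=(\alpha'-\alpha-1)^2-4\alpha.$$

Use the coordinate $\omega=(1+\bar w\eta)/(1+w\eta)$. Then $G=G_0+G_1\omega$ and $G^*=\bar G_0+\bar G_1/\omega$, where

$$G_1=\frac{z_k\bar b_j}{\bar w-w}\ne0,\qquad G_0=1-G_1.$$

A rational square root $h$ of $\Delta$ is a Laurent polynomial in $\omega$. Choose its sign so that $h=\alpha-\alpha'-1+O(1/\omega)$ at infinity. Its constant term is then $\sigma-1$, where $\sigma=c(\bar uG_0-u\bar G_0)$.

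Near zero, $h=\pm(\alpha'-\alpha-1)+O(\omega)$, so the constant term also equals $\pm(-\sigma-1)$. This forces $\sigma=0$. However,

$$\operatorname{Im}(\bar uG_0)=-\operatorname{Im}u-\frac{|z_k|^2(1+\gamma_k\gamma_j)}{2\operatorname{Im}w}$$

is nonzero by Assumption 1(ii). ∎

The next lemma handles the unknown demand curves.

**Lemma 4.** Let Assumption 1 hold, and let $E_n$ be a finite extension of $\mathbb C(d_n)$ for each $n$. Then $\chi$ is irreducible over the compositum $E=E_1\cdots E_N$.

*Proof.* We may enlarge each $E_n$ to a Galois extension. Then $E$ is the function field of an unbranched Galois cover of $\prod_n(\mathbb C\setminus\Sigma_n)$, for some finite sets $\Sigma_n\ni0$. Regard $L=\mathbb C(\mathcal V)=\mathbb C(\mathbf g)$ and $E$ as subfields of an algebraic closure of $\mathbb C(\mathbf d)$, and let $K=L\cap E$.

Let $c\ne0$. By finiteness, any valuation of $L$ over the hyperplane $d_n=c$ is centered on a component of $\mathcal V_c$. Lemma 3(ii) shows that $L$, and hence $K$, is unramified there.

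The monodromy of the cover corresponding to $K$ therefore factors through $\pi_1((\mathbb C\setminus\{0\})^N)=\mathbb Z^N$. Consequently, $K$ is generated over $\mathbb C(\mathbf d)$ by elements $f$ satisfying $f^r=\prod_nd_n^{\,r_n}$, with integers $r\ge1$ and $r_n$.

Along the divisor $g_n=0$, the function $d_n=g_nv_n$ has order one and the other $d_m$ have order zero. Since $f\in L$, the integer $r$ divides every $r_n$. Thus $K=\mathbb C(\mathbf d)$.

As $E$ is Galois, $L$ and $E$ are linearly disjoint over $\mathbb C(\mathbf d)$. The minimal polynomial $\chi$ of $p_0\in L$ therefore stays irreducible over $E$. ∎

### C. Proof of Theorem 1

Let $\mathcal Z_n\subset\mathbb C^2$ be the Zariski closure of $\{(\mu_n(x_n),\tilde\mu_n(x_n)):x_n\in\mathcal X_n\}$, with coordinates $(d_n,\tilde d_n)$. By hypothesis, the resultant in $T$ of $\chi(T,\mathbf d)$ and $\tilde\chi(T,\tilde{\mathbf d})$ vanishes on $\prod_n\mathcal Z_n$.

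Since $\mu_n$ has infinite range, $\mathcal Z_n$ contains an irreducible curve $\Gamma_n$ on which $d_n$ is nonconstant. Choose any such curves. Over the function field of $\prod_n\Gamma_n$, the two polynomials have a common factor. Both are monic of degree $2^N$, and $\chi$ is irreducible by Lemma 4. Therefore

$$\chi(T,\mathbf d)=\tilde\chi(T,\tilde{\mathbf d})\qquad\text{on }\textstyle\prod_n\Gamma_n.\tag{8}$$

*Step 1: $d_n$ is a polynomial in $\tilde d_n$.* Let $\iota(c)$ be the vector of coefficients of $\chi|_{d_n=c}$, viewed as a polynomial in the remaining variables. By Lemma 3, $\iota(c)\ne\iota(0)$ for $c\ne0$. Differentiating $\chi(P(\mathbf d),\mathbf d)=0$ at the origin gives $\partial_{d_n}\chi=-\partial_T\chi\ne0$, so $\iota'(0)\ne0$.

The polynomial map $\iota$ lifts to a finite map onto the normalization of its image. The fiber through $0$ is a single point of multiplicity one, so this map has degree one. Hence $c$ is a rational function of the entries of $\iota(c)$.

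Each entry of $\iota(d_n)$ is a linear combination of finitely many specializations of $\chi$ in the remaining variables. These specializations can be taken at points of the other curves $\Gamma_m$. By (8), each entry is therefore a polynomial in $\tilde d_n$ on $\Gamma_n$.

It follows that $d_n\in\mathbb C(\tilde d_n)$. Some entry is a nonconstant polynomial in $d_n$, so $d_n$ is also integral over $\mathbb C[\tilde d_n]$. Thus $d_n=\psi_n(\tilde d_n)$ for a nonconstant polynomial $\psi_n$.

*Step 2: $\psi_n$ is affine.* For $m\ne n$, fix $\tilde d_m$ at a zero of $\psi_m$, and let $\tilde d_n\to\infty$. By Lemma 2(ii), the left side of (8) has a root of modulus at least $\epsilon|\psi_n(\tilde d_n)|$. By Lemma 1(i), all roots of the right side are $O(|\tilde d_n|)$. Hence $\deg\psi_n=1$.

*Step 3: $\psi_n$ is the identity.* All the $\psi_m$ are now affine, so the zero sets of $\tilde\chi|_{\tilde d_n=0}$ and $\chi|_{d_n=\psi_n(0)}$ are isomorphic. The first is reducible by Lemma 3(i). Lemma 3(ii) then gives $\psi_n(0)=0$.

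Comparing the simple roots through the origin yields $P(\boldsymbol\psi(\tilde{\mathbf d}))=\tilde P(\tilde{\mathbf d})$. The linear term of (7) gives $\psi_n'=1$. Thus $P=\tilde P$, and the feeders coincide by Lemma 2(i).

*Step 4: the curves agree at every price.* We have shown that the diagonal is the only irreducible curve in $\mathcal Z_n$ on which $d_n$ is nonconstant. Suppose that $\mathcal Z_n$ contained a line $\{c\}\times\mathbb C$. Taking the other coordinates on their diagonals, we would find that $\chi$ shares a factor with $\chi|_{d_n=c}$. This is impossible, because $\chi$ is irreducible and involves $d_n$.

So $\mathcal Z_n$ consists of the diagonal and finitely many points. The image of $\mathcal X_n$ in $\mathcal Z_n$ is connected and infinite, hence it lies in the diagonal. ∎

### D. Random demands

Let $\mathcal B=\prod_n[-\delta_n,\delta_n]$ and $\mathcal B'=\frac32\mathcal B$. The next lemma uses the standard fixed-point construction of the high-voltage solution; see [14].

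**Lemma 5.** For a network satisfying Assumption 2, $P$ is continuous on the complex polydisc $|d_n|\le\frac32\delta_n$ and holomorphic in its interior. On $\mathcal B$, it is increasing in each variable. For nonzero $\mathbf d\in\mathcal B'$, we have $P(\mathbf d)>\mathbf 1^\top\mathbf d$.

*Proof.* Treat the voltage phasors $V_n$ and their conjugates $W_n$ as independent unknowns:

$$V_n=1-\sum_mZ_{nm}\frac{\bar b_md_m}{W_m},\qquad W_n=1-\sum_m\bar Z_{nm}\frac{b_md_m}{V_m}.$$

On the polydisc, the right side maps the set $|V_n-1|,|W_n-1|\le0.4$ into itself and is a contraction with constant $2/3$. Its fixed point is continuous in all parameters and holomorphic in $\mathbf d$. For real $\mathbf d$, uniqueness gives $W_n=\bar V_n$. For $\mathbf d\in\mathcal B$, the same argument works with radius $0.2$.

For real demands, $P=\operatorname{Re}\sum_mI_m$ with $I_m=\bar b_md_m/\bar V_m$. The derivative $\mathbf I'$ with respect to $d_n$ satisfies

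$$\mathbf I'=\frac{\bar b_n}{\bar V_n}\mathbf e_n+\operatorname{diag}\Big(\frac{\bar b_md_m}{\bar V_m^2}\Big)\overline{\mathbf Z\mathbf I'}.$$

Since $\mathbf Z$ is symmetric, on $\mathcal B$ the last term has 1-norm at most $\frac14\|\mathbf I'\|_1$. Hence $\|\mathbf I'\|_1\le\frac53|b_n|$, and

$$|\partial_nP-1|\le\Big(\frac14+\frac5{12}\Big)|b_n|\le\frac{2\sqrt2}3<1.$$

Finally, $P-\mathbf 1^\top\mathbf d$ is the total ohmic loss, which vanishes only if all currents do. ∎

**Proof of Theorem 2.** Let $\boldsymbol\varrho^+$ be the largest point of the support of $\boldsymbol\varrho$, and put $\mathbf h(\mathbf x)=\boldsymbol\mu(\mathbf x)+\boldsymbol\varrho^+$. By monotonicity, the maximum of the support of $p_0$ is $P(\mathbf h(\mathbf x))$. Theorem 1, applied to $\mathbf h$ and $\tilde{\mathbf h}$, shows that the feeders coincide and that $\mathbf h=\tilde{\mathbf h}$.

Let $\sigma$ be the difference between the laws of $\boldsymbol\varrho^+-\boldsymbol\varrho$ in the two models. It remains to show that $\sigma=0$. Suppose otherwise, and let $K\subset\prod_n[0,\delta_n]$ be its support. The set

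$$\mathcal O=\{\mathbf t:\mathbf t-K\subset\operatorname{int}\mathcal B'\}$$

is open and convex. It contains $K$. It also contains $\mathbf h(\mathcal X)$, which has nonempty interior.

For every integer $r\ge0$, the function $\mathbf t\mapsto\int P(\mathbf t-\mathbf u)^r\sigma(d\mathbf u)$ is analytic on $\mathcal O$ and vanishes on $\mathbf h(\mathcal X)$. It therefore vanishes on $\mathcal O$. Moments determine compactly supported signed measures, so the image of $\sigma$ under $\mathbf u\mapsto P(\mathbf t-\mathbf u)$ is zero for every $\mathbf t\in\mathcal O$. In particular,

$$\sigma*1_\Omega=0\ \text{ on }\mathcal O,\qquad\text{where }\Omega=\{\mathbf d\in\operatorname{int}\mathcal B':P(\mathbf d)<0\}.\tag{9}$$

By (7), $\mathbf 0\in\overline\Omega$. By Lemma 5, $\mathbf 1^\top\mathbf d<0$ at every other point of $\overline\Omega$.

We now use the Titchmarsh–Lions theorem [17, Thm. 4.3.3]: for two compactly supported distributions, the convex hull of the support of their convolution is the sum of the convex hulls of their supports. It shows that the support of $\sigma*1_\Omega$ contains a point $\mathbf t$ with $\mathbf 1^\top\mathbf t=\max_{\mathbf u\in K}\mathbf 1^\top\mathbf u$.

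Write $\mathbf t=\mathbf u+\mathbf d$ with $\mathbf u\in K$ and $\mathbf d\in\overline\Omega$. Maximality forces $\mathbf d=\mathbf 0$. Thus $\mathbf t\in K\subset\mathcal O$, which contradicts (9).

Hence the laws of $\mathbf d$ agree at every price, and so do their means and centered laws. ∎

**Proof of Theorem 3.** Expansion (7) also holds for networks, by one iteration of the fixed-point map. The matrix $\operatorname{Re}\mathbf Z$ is positive definite, because its quadratic form is the ohmic loss. Hence $\mathbf Q$ is positive definite as well.

Put $\tau=1/v_0$. By homogeneity,

$$p_0=P(\tau\mathbf d)/\tau=\sum_{r\ge1}\tau^{r-1}P_r(\mathbf d),$$

where $P_r$ is the homogeneous part of $P$ of degree $r$. For real $\theta$, the function $\mathbb E[e^{\theta p_0}]$ is holomorphic in $|\tau|<3/2$. The data therefore determine its Taylor coefficients at $\tau=0$.

(i) Let $M_n(\theta;x_n)=\mathbb E[e^{\theta d_n}]$ and $k_n=M_n'/M_n$, where primes denote derivatives in $\theta$. The first two Taylor coefficients determine $\prod_nM_n$ and

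$$\Psi(\theta,\mathbf x)=\sum_{m\ne n}Q_{mn}k_mk_n+\sum_nQ_{nn}M_n''/M_n.$$

At each bus, let $x_n^0$ be one of the three given prices, and let $\mathbf k^0$ be the vector of the $k_n$ at $\mathbf x^0$. The ratios $\Phi_n=M_n(\cdot\,;x_n)/M_n(\cdot\,;x_n^0)$ are determined. If $\mathbf x$ differs from $\mathbf x^0$ only at bus $n$, then

$$\Phi_n\,[\Psi(\theta,\mathbf x)-\Psi(\theta,\mathbf x^0)]=Q_{nn}\Phi_n''+2(\mathbf Q\mathbf k^0)_n\Phi_n'.$$

The other two given prices yield two linear equations for $Q_{nn}$ and $2(\mathbf Q\mathbf k^0)_n$. Up to sign, their determinant is the Wronskian of the two functions $\Phi_n'$. These functions are analytic and linearly independent, because the three laws are linearly independent. So both unknowns are determined outside a discrete set of $\theta$, and then everywhere by continuity.

For $m\ne n$, the mixed difference of $\Psi$ in $x_m$ and $x_n$ equals $2Q_{mn}\Phi_m'\Phi_n'/(\Phi_m\Phi_n)$. This determines $Q_{mn}$. Inverting $\mathbf Q$ gives $\mathbf k^0$, integration gives each $M_n(\cdot\,;x_n^0)$, and the ratios give every $M_n(\cdot\,;x_n)$. The same formulas apply to both models, which proves (i).

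(ii) The coefficient of $\tau^{r-1}$ is $\theta\,\mathbb E[P_r(\mathbf d)e^{\theta\mathbf 1^\top\mathbf d}]$ plus terms involving only $P_1,\dots,P_{r-1}$. Writing $P_r=\sum_\alpha c_\alpha\mathbf d^\alpha$, we have

$$\mathbb E[P_r(\mathbf d)e^{\theta\mathbf 1^\top\mathbf d}]=\sum_\alpha c_\alpha\prod_nM_n^{(\alpha_n)}(\theta;x_n).$$

Choose $\theta\ne0$ at which the $5\times5$ Wronskian matrices of all buses are invertible. Their Kronecker product is invertible too. Hence $P_2$, $P_3$, and $P_4$ are determined in turn, and Lemma 2(i) applies. ∎

### E. Proof of Proposition 1

The class $\mathcal M$ is compact by the Arzelà–Ascoli and Prokhorov theorems. By the proof of Lemma 5, the law of $p_0$, the cost, and the constraint functions are jointly continuous on $\mathcal M\times\mathcal X$.

Let $M^\star$ be the true model, and put

$$R(M)=\sum_i2^{-i}W_1(\nu_i^M,\nu_i^{M^\star}).$$

This function is continuous. By the density of the $\boldsymbol\xi_i$ and Theorem 2, it vanishes only at $M^\star$.

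Each $\boldsymbol\xi_i$ is posted infinitely often, and the readings are uniformly bounded. Hence $\sum_i2^{-i}W_1(\hat\nu_i,\nu_i^{M^\star})\to0$ almost surely. By [S2] and the triangle inequality, $R(\hat M_t)$ is at most twice this sum. Compactness gives $\hat M_t\to M^\star$, so the fitted cost and constraints converge uniformly on $\mathcal X$.

Any strictly feasible $\mathbf x'$ is eventually feasible for the fitted problem. Therefore every limit point of the prices posted in [S3] is feasible and has cost at most $J(\mathbf x')$. Taking the infimum over $\mathbf x'$ shows that every such limit point is optimal. The claim on average cost follows because $J$ is bounded and the perfect squares have density zero. ∎
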